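# The Delay of Input and State Set-Valued Observers for Square Linear Parameter-Varying Systems: From Switching to Convex Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a set-valued observer must wait before it can bound the unknown input of a polytopic linear parameter-varying system. The system has $n$ states and known weights, and it is square: it has as many outputs as unknown inputs. At most $s$ constituent systems are mixed at any one time. For every fixed $s$, the largest finite minimum delay, over all numbers of inputs and constituents, is exactly $\binom{n}{\lfloor n/2\rfloor}$. If all convex combinations are allowed, it is exactly $n$. When only the state matrix varies, the transition occurs near $s=n$. The worst case is then $n$ for $s\ge n-1$, and at least $2^{\,n-s-O(\sqrt{n\log n})}$ for smaller $s$. We also give a fixed-order observer that attains the minimum delay whenever bounded estimates exist. With one additional sensor, no bound in terms of the dimensions is possible.

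## I. Introduction

A monitor for a cyber-physical system under false data injection should bound both the state and the injected signal. If the signal reaches the sensors only after passing through the dynamics, these bounds arrive late, and the attacker can act freely in the meantime.

Khajenejad and Yong [1] design set-valued observers for plants that are convex combinations of time-invariant *constituent* systems. They estimate the input with a delay of one step, under a rank condition that does not involve the weights. Their design inequalities are checked on the constituents alone. It therefore makes no difference to their design whether the plant switches between the constituents or mixes them. We ask whether it makes a difference when longer delays are allowed, and how many constituents must be mixed before the difference appears.

*Literature review.* An invertible time-invariant system can be inverted with delay at most $n$ [2], [3]. Generic rank arguments extend such results to nonlinear systems away from singular trajectories [4]. For switched systems, Sundaram and Hadjicostis [5] test invertibility with a prescribed delay and construct observers. Delayed stochastic filters are studied in [6]. Invertible systems with sparse inputs have a finite delay [7], and bounding it is listed as open in [8]. That problem is generally non-square, and we do not settle it. For pathwise observability without unknown inputs, a bound depending on the number of modes is given in [9]. We know of no published determination of the worst-case delay over all schedules for square polytopic systems.

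Several of our tools come from other areas. Exterior powers of linear relations are classical [10], as is their use for binomial bounds in combinatorics [11]. Czeizler and Kari [12] bound the delay of bijective automata by linear algebra. Our Lemma 4 adapts Kapoutsis's lower bound for two-way automata [13].

*Contributions.* All the theorems concern square systems with known weights.

- Invertibility along eventually periodic schedules implies a uniform delay of at most $\binom n{\lfloor n/2\rfloor}$. When all four system matrices may vary, this value is attained for every $s$.
- Full convex mixing reduces the bound to $n$. This holds for every schedule, including the singular ones.
- In the class of [1], mixing $n-1$ constituents at a time suffices for this reduction. Mixing $(1-\varepsilon)n$ of them still permits exponential delay.
- A three-step observer attains the minimum delay, with convergent radii, whenever any observer has bounded radii.

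*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $M^\dagger$ is the pseudoinverse. The probability simplex in $\mathbb R^N$ is $\Delta$. Its subset of vectors with at most $s$ nonzero entries is $\Lambda_s$. We set $\binom n{-1}=0$.

## II. Problem Statement

***System Assumptions.*** Consider
$$
\begin{aligned}
x_{k+1}&=A_kx_k+G_kd_k+w_k,\\
y_k&=C_kx_k+H_kd_k+v_k,
\end{aligned}
\qquad
\begin{bmatrix}A_k&G_k\\C_k&H_k\end{bmatrix}
=\sum_{i=1}^N\lambda_{i,k}\begin{bmatrix}A^i&G^i\\C^i&H^i\end{bmatrix},
\tag{1}
$$
with $x_k\in\mathbb R^n$ and $d_k,y_k\in\mathbb R^p$. Known inputs can be subtracted and are omitted. We assume $\|w_k\|\le\eta_w$, $\|v_k\|\le\eta_v$ and $\|x_0-\hat x_0\|\le\delta_0^x$, where the three bounds are positive.

A *schedule* is a known sequence $\lambda_0,\lambda_1,\ldots$ in $\Lambda_s$, and all such sequences are allowed. Thus $s=1$ is arbitrary switching, and $s\ge N$ is full convex mixing. Constituent $i$ is *active* at time $k$ if $\lambda_{i,k}>0$. The system has *fixed channels* if $G^i,C^i,H^i$ do not depend on $i$, as in [1].

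***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d_k$ is arbitrary and may be unbounded.

An *observer with delay $L$* uses the schedule, $\hat x_0$ and $y_0,\ldots,y_{k+L}$ to produce balls that contain $d_k$ and $x_{k+1}$. It need not be linear or recursive. It is *bounded* if its radii are bounded uniformly over time, schedules and data. The observer of [1] has $L=1$.

The *inherent delay* $L^\star$ is the least $L$ such that, for every schedule and without noise,
$$
x_0=0,\quad y_0=\cdots=y_L=0\quad\Longrightarrow\quad d_0=0. \tag{2}
$$
It is $\infty$ if there is no such $L$. An input violating (2) can be scaled freely, so every bounded observer has $L\ge L^\star$.

**Problem 1.** Among systems (1) that admit a bounded observer, how large can the minimum delay be, as a function of $n$ and $s$?

## III. Preliminary Material

All proofs are in the Appendix.

### A. Window Matrices

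A *word* $\omega$ is a finite sequence of weights, taken from $\Lambda_s$ unless stated otherwise. Stack the inputs and outputs along $\omega$ into $\mathbf d$ and $\mathbf y$. Without noise,
$$
\begin{bmatrix}x_{|\omega|}\\ \mathbf y\end{bmatrix}
=\Sigma_\omega\begin{bmatrix}x_0\\ \mathbf d\end{bmatrix},
\qquad
\Sigma_\omega=\begin{bmatrix}\Phi_\omega&R_\omega\\O_\omega&T_\omega\end{bmatrix},
$$
where $T_\omega$ is square and block lower triangular. Define
$$
\nu(\omega)=\dim\ker T_\omega,\qquad \nu=\sup_\omega\nu(\omega).
$$
Let $K(\alpha,\omega)$ be the projection of $\ker T_{\alpha\omega}$ onto the inputs applied during $\alpha$.

**Lemma 1 (Nullities).**

1. For all words over $\Delta$, we have $\nu(\alpha\omega)\ge\nu(\alpha)$ and $\nu(\alpha\omega)=\nu(\omega)+\dim K(\alpha,\omega)$. Moreover, $K(\alpha,\omega\omega')\subseteq K(\alpha,\omega)$.
2. $L^\star\le L$ if and only if $\nu(\omega)=\nu$ for every word of length $L$.
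3. If $\nu<\infty$, then every $[\,O_\omega\ \ T_\omega\,]$ has full row rank.

### B. Bordered Compound Matrices

For $0\le j\le n$, let $\Sigma_\omega^{[j]}$ be the matrix indexed by $j$-element sets $I,J\subseteq\{1,\ldots,n\}$, with entries
$$
\big(\Sigma_\omega^{[j]}\big)_{I,J}
=\det\begin{bmatrix}(\Phi_\omega)_{I,J}&(R_\omega)_{I,:}\\(O_\omega)_{:,J}&T_\omega\end{bmatrix}.
$$

**Lemma 2 (Compounds).** The following hold for all words over $\Delta$.

1. $\Sigma_{\alpha\omega}^{[j]}=\Sigma_\omega^{[j]}\Sigma_\alpha^{[j]}$.
2. The set $\{j:\Sigma_\omega^{[j]}\ne0\}$ is nonempty if and only if both $[\,R_\omega^\top\ \ T_\omega^\top\,]$ and $[\,O_\omega\ \ T_\omega\,]$ have full row rank. It is then an interval of integers with least element $\nu(\omega)$.

We also use *Levitzki's theorem* [14, Ch. 2]: a multiplicative semigroup of nilpotent $D\times D$ matrices is simultaneously strictly triangularizable. In particular, every product of $D$ of its elements is zero.

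## IV. Delay of Simultaneous Input and State Set-Valued Observers

### A. Minimum-Delay Observer Design

We first show that the inherent delay is the quantity sought in Problem 1. Suppose $L^\star<\infty$. Let $O_k,T_k,\mathbf y_k$ correspond to the window $k,\ldots,k+L^\star$, and set
$$
\begin{aligned}
M_k&=[\,I\ 0\ \cdots\ 0\,]T_k^\dagger,&
Z_k&=(I-T_kT_k^\dagger)O_k,\\
P_k&=I-Z_k^\dagger Z_k,&
\bar A_k&=(A_k-G_kM_kO_k)P_k.
\end{aligned}
$$
The observer has three steps, in the manner of [1], [5], [6]:
$$
\begin{aligned}
&\textit{Measurement update:}&\hat x_k^\star&=\hat x_k+Z_k^\dagger(\mathbf y_k-O_k\hat x_k),\\
&\textit{Unknown input estimation:}&\hat d_k&=M_k(\mathbf y_k-O_k\hat x_k^\star),\\
&\textit{Time update:}&\hat x_{k+1}&=A_k\hat x_k^\star+G_k\hat d_k.
\end{aligned}\tag{3}
$$

**Theorem 1 (Existence and Radii).** System (1) has a bounded observer with some delay if and only if $L^\star<\infty$ and there are $\gamma\ge1$ and $\theta\in(0,1)$ such that
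$$
\|\bar A_{k-1}\cdots\bar A_0\|\le\gamma\theta^k
\quad\text{for all }k\text{ and all schedules}. \tag{4}
$$
In that case (3) is a bounded observer with delay $L^\star$. It has the convergent radii
$$
\delta_k^x=\gamma\Big(\theta^k\delta_0^x+\bar\eta_w\frac{1-\theta^k}{1-\theta}\Big),
\qquad
\delta_k^d=\beta\delta_k^x+\bar\eta_v,
$$
where the finite constants $\beta,\bar\eta_w,\bar\eta_v$ are given in the proof.

### B. The Worst-Case Delay

Call (1) *invertible along a schedule* if, without noise, $x_0=0$ and $y\equiv0$ imply $d\equiv0$.

**Theorem 2 (Upper Bound).** System (1) has $L^\star<\infty$ if and only if it is invertible along every eventually periodic schedule. In that case $\nu\le n$ and
$$
L^\star\le\binom n{\nu-1}\le\binom n{\lfloor n/2\rfloor}.
$$

This bound does not depend on $N$, $p$ or $s$, and it cannot be improved.

**Theorem 3 (Exactness).** For every $n,s\ge1$, there is a system (1), with suitable $N$ and $p$, that admits a bounded observer and has $L^\star=\binom n{\lfloor n/2\rfloor}$.

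### C. The Effect of Mixing

Enlarging the set of schedules cannot shorten the delay of a given plant. It can, however, destroy invertibility. The next theorem shows that enough mixing does so for every plant whose delay exceeds $n$.

**Theorem 4 (Linear Delay).** Suppose that system (1) has $L^\star<\infty$ and that one of the following holds:

- (a) $s\ge N$;
- (b) $s\ge n+p-1$;
- (c) the system has fixed channels and $s\ge n-1$.

Then $L^\star\le\nu\le n$.

A chain of $n$ unit delays attains this bound. The threshold in (c) is asymptotically sharp.

**Theorem 5 (Fixed Channels Below the Threshold).** There is an absolute constant $c_0$ with the following property. For all $n\ge2$ and $1\le s\le n$, some system (1) with fixed channels and $H=0$ admits a bounded observer and has
$$
L^\star\ge2^{\,n-s-c_0\sqrt{n\log n}}.
$$

For fixed channels and $s=\lceil an\rceil$, the answer to Problem 1 is therefore exponential in $n$ when $0<a<1$, and exactly $n$ when $a\ge1$. For $s=o(n)$, Theorems 2 and 5 give $2^{n-o(n)}$.

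**Remark 1.** If a square system has $L^\star>n$ under switching, then Theorems 2 and 4 show that it is not invertible along some eventually periodic schedule in $\Delta$. A long delay under switching thus certifies that mixing admits a permanently invisible attack.

## V. Examples

Superscripts in this section denote coordinates. Both examples have fixed channels and $N=2$. The input-output relations are written for zero noise and $x_0=0$, with $d_{-1}=0$.

*Example 1 (Mixing destroys invertibility).* Let $y_k=x_k^5$ and
$$
x_{k+1}=\big(d_k,\ x_k^1,\ x_k^2,\ \lambda_{1,k}x_k^1,\ x_k^3+\lambda_{2,k}x_k^4\big).
$$
Then $y_{k+3}=d_{k-1}+c_kd_k$, where $c_k=\lambda_{1,k+1}\lambda_{2,k+2}$. Each constituent acts as a pure delay.

Under switching, $c_kc_{k+1}=0$, so $d_{k-1}=y_{k+3}-c_ky_{k+4}$. Under mixing, we can have $c_0=0$ and $c_k=1/4$ for all $k\ge1$. The attack $d_k=(-4)^k$ is then invisible.

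*Example 2 (Squareness is needed).* Fix an integer $m\ge1$ and allow full mixing. Take one input, two outputs $y_k=(x_k^4,x_k^5)$, and
$$
x_{k+1}=\big(d_k,\ x_k^1,\ (\lambda_{1,k}+\tfrac1m)x_k^1,\ x_k^2+\lambda_{1,k}x_k^1,\ \lambda_{1,k}x_k^2-x_k^3\big).
$$
With $t_k=\lambda_{1,k+1}$,
$$
y_{k+2}^1=d_{k-1}+t_kd_k,\qquad y_{k+3}^2=(t_{k+1}-t_k-\tfrac1m)d_k.
$$
Any $2m$ consecutive coefficients in the second relation sum to at most $-1$. One of them therefore has modulus at least $1/(2m)$ and reveals its input. The first relation then gives the preceding inputs. Since the plant has finite memory, noise causes only a uniformly bounded error, and a bounded observer exists.

Now take $t_k=\min\{k/m,1\}$, $d_0=1$ and $d_k=-d_{k-1}/t_k$. The outputs vanish through time $m+2$. Hence $L^\star\ge m+3$, although $n=5$ for every $m$.

## VI. Conclusion

For square polytopic systems with known weights, the worst finite minimum delay is $\binom n{\lfloor n/2\rfloor}$ for every fixed $s$, and $n$ under full mixing. With fixed channels, the transition to linear delay occurs at $s=n-o(n)$. We have not determined the exact exponent for fixed channels when $s$ is a fixed fraction of $n$. We also do not provide a finite test for the stability condition (4).

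## References

[1] M. Khajenejad and S. Z. Yong, "Simultaneous input and state set-valued $\mathcal H_\infty$-observers for linear parameter-varying systems," arXiv:2001.07365.

[2] M. K. Sain and J. L. Massey, "Invertibility of linear time-invariant dynamical systems," *IEEE Trans. Automat. Control*, 1969.

[3] A. S. Willsky, "On the invertibility of linear systems," *IEEE Trans. Automat. Control*, 1974.

[4] J. W. Grizzle, "A linear algebraic framework for the analysis of discrete-time nonlinear systems," *SIAM J. Control Optim.*, 1993.

[5] S. Sundaram and C. N. Hadjicostis, "Designing stable inverters and state observers for switched linear systems with unknown inputs," *IEEE CDC*, 2006.

[6] S. Z. Yong, M. Zhu and E. Frazzoli, "Simultaneous input and state estimation with a delay," *IEEE CDC*, 2015.

[7] K. Poe, E. Mallada and R. Vidal, "Invertibility of discrete-time linear systems with sparse inputs," arXiv:2403.20294.

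[8] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787.

[9] M. Babaali and M. Egerstedt, "Pathwise observability and controllability are decidable," *IEEE CDC*, 2003.

[10] Yu. A. Neretin, *Categories of Symmetries and Infinite-Dimensional Groups*, Oxford, 1996.

[11] P. Frankl, "An extremal problem for two families of sets," *European J. Combin.*, 1982.

[12] E. Czeizler and J. Kari, "A tight linear bound on the synchronization delay of bijective automata," *Theoret. Comput. Sci.*, 2007.

[13] C. Kapoutsis, "Removing bidirectionality from nondeterministic finite automata," *MFCS*, 2005.

[14] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.

## Appendix: Proofs

### A. Proof of Lemma 1

We have
$$
T_{\alpha\omega}=\begin{bmatrix}T_\alpha&0\\O_\omega R_\alpha&T_\omega\end{bmatrix}.
$$
A left null vector of $T_\alpha$, padded with zeros, is a left null vector of $T_{\alpha\omega}$. Both matrices are square, so $\nu(\alpha\omega)\ge\nu(\alpha)$. The projection defining $K(\alpha,\omega)$ has kernel $\{0\}\times\ker T_\omega$, which gives the dimension formula. The inclusion follows by truncating inputs.

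Condition (2) says that $K(\lambda,\omega)=0$ for every single weight $\lambda$ and every $\omega$ of length $L$. By part 1, this is equivalent to $\nu(\lambda\omega)=\nu(\omega)$ for all $|\omega|\ge L$. If it holds, then
$$
\nu(\alpha)\le\nu(\alpha\omega)=\nu(\omega)
$$
for every $\alpha$, so $\nu(\omega)=\nu$. Conversely, $\nu(\omega)=\nu$ forces $K(\lambda,\omega)=0$.

Finally, suppose that $z\ne0$ and $z^\top[\,O_\omega\ \ T_\omega\,]=0$. Placing $z$ in any one of $m$ blocks gives a left null vector of $T_{\omega^m}$. Thus $\nu(\omega^m)\ge m$ for all $m$, and $\nu=\infty$. ∎

### B. Proof of Lemma 2

If $T_\omega$ is invertible, then $\Sigma_\omega^{[j]}$ equals $\det T_\omega$ times the $j$th compound matrix of $\Phi_\omega-R_\omega T_\omega^{-1}O_\omega$. This Schur complement is the state transition under the unique input that gives zero output. Both it and $\det T_\omega$ are multiplicative under concatenation. The Cauchy–Binet formula therefore proves part 1 when $T_\alpha$ and $T_\omega$ are invertible. The identity is polynomial in the entries of $\Sigma_\alpha$ and $\Sigma_\omega$, so it holds in general.

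If either rank condition fails, every bordered minor has dependent rows or columns. Suppose that both hold, and put $\mu=\nu(\omega)$. The following operations do not affect whether $\Sigma_\omega^{[j]}$ vanishes:

- independent basis changes in the input, output, initial-state and final-state spaces;
- adding multiples of output rows to state rows;
- adding multiples of input columns to state columns.

First reduce $T_\omega$ to $\operatorname{diag}(0_\mu,I)$. The rank conditions then allow $\Sigma_\omega$ to be reduced to
$$
\left[\begin{array}{cc|cc}
\Phi'&0&0&0\\0&0&I_\mu&0\\\hline
0&I_\mu&0&0\\0&0&0&I
\end{array}\right].
$$
A nonzero bordered minor must contain the last $\mu$ state rows and columns. The minors that do so are, up to sign, the minors of order $j-\mu$ of $\Phi'$. The set in part 2 is therefore $\{\mu,\ldots,\mu+\operatorname{rk}\Phi'\}$. ∎

### C. Proof of Theorem 1

We already know that $L^\star<\infty$ is necessary, so assume it. By Lemma 1, $T_k$ has nullity $\nu$ and $Z_k$ has rank $\nu$ for every window. The pseudoinverse is continuous on matrices of constant rank, and the set of windows is compact. Hence all gains in (3) are uniformly bounded.

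*Sufficiency.* Write $\mathbf y_k=O_kx_k+T_k\mathbf d_k+\mathbf n_k$, where the noise contribution $\mathbf n_k$ is uniformly bounded. By (2) and the definition of $Z_k$,
$$
M_kT_k=[\,I\ 0\ \cdots\ 0\,],\qquad Z_k^\dagger T_k=0,\qquad Z_k^\dagger O_k=Z_k^\dagger Z_k.
$$
The errors $\tilde x_k=x_k-\hat x_k$ and $\tilde d_k=d_k-\hat d_k$ therefore satisfy
$$
\tilde x_{k+1}=\bar A_k\tilde x_k+\bar w_k,\qquad
\tilde d_k=-M_kO_kP_k\tilde x_k+\bar v_k,
$$
where
$$
\bar v_k=-M_k(I-O_kZ_k^\dagger)\mathbf n_k,\qquad
\bar w_k=w_k-A_kZ_k^\dagger\mathbf n_k+G_k\bar v_k.
$$
Let $\beta,\bar\eta_v,\bar\eta_w$ be the suprema of $\|M_kO_kP_k\|$, $\|\bar v_k\|$ and $\|\bar w_k\|$ over all windows and admissible noises. Shifted schedules are schedules, so (4) gives the stated radii.

*Necessity.* Let $V(\omega)=\{x:O_\omega x\in\operatorname{im}T_\omega\}$ be the set of states from which the output can be held at zero along $\omega$. By Lemma 1, it has codimension $\nu(\omega)$. Extending a word of length at least $L^\star$ thus leaves this space unchanged. In particular,
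$$
V_k:=\operatorname{im}P_k=V(\lambda_k,\ldots,\lambda_{k+L^\star})=V(\lambda_k,\ldots,\lambda_{k+L^\star-1}).
$$
For $\xi\in V_k$, any input that holds the output at zero over the window begins with $-M_kO_k\xi$. It moves the state to $\bar A_k\xi\in V_{k+1}$. So for $\xi_0\in V_0$, the sequence $\xi_{k+1}=\bar A_k\xi_k$ is a noise-free trajectory with zero output.

We now use the classical Perron test-function argument. Suppose an observer has radii at most $\delta$. A trajectory with zero initial state, admissible noise and zero output is indistinguishable from the zero trajectory. Its states therefore have norm at most $2\delta$.

Fix $m$ with $\xi_m\ne0$, and put $a_k=\sum_{j=0}^{\min(k,m)}\|\xi_j\|^{-1}$. Prepend one time step with zero state and input. Multiply $\xi_k$ and its input by $\eta_wa_k$. The result has zero output, and its process noise has norm at most $\eta_w$. Hence
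$$
a_k\|\xi_k\|\le\gamma:=\max\{2,\,2\delta/\eta_w\}.
$$
For $1\le k\le m$, this says $a_k\le\gamma(a_k-a_{k-1})$, or $a_{k-1}\le\theta a_k$ with $\theta=1-1/\gamma$. Consequently,
$$
\|\xi_m\|\le\gamma/a_m\le\gamma\theta^m\|\xi_0\|.
$$
Since $\bar A_0=\bar A_0P_0$ and $\|P_0\|\le1$, this proves (4). ∎

### D. Proof of Theorem 2

If $L^\star<\infty$, repeated use of (2) gives invertibility along every schedule.

Conversely, assume invertibility along eventually periodic schedules. Then $R_\omega$ is injective on $\ker T_\omega$, since otherwise a nonzero input followed by zeros would be invisible. Thus $\nu\le n$. Together with Lemma 1, this shows that both rank conditions of Lemma 2 hold for every word.

If $\nu=0$, then $L^\star=0$. Otherwise, choose $\alpha$ with $\nu(\alpha)=\nu$. For every $\omega$ we have $\nu(\alpha\omega)=\nu$, so
$$
0\ne\Sigma_{\alpha\omega}^{[\nu]}=\Sigma_\omega^{[\nu]}\Sigma_\alpha^{[\nu]}.
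$$
Hence $\Sigma_\omega^{[\nu]}\ne0$. The interval property in Lemma 2 now gives
$$
\Sigma_\omega^{[\nu-1]}=0\quad\Longleftrightarrow\quad\nu(\omega)=\nu. \tag{5}
$$

Fix a nonempty word $\omega$. The spaces $V(\omega^m)$ defined in Appendix C decrease with $m$, so they equal a fixed space $V$ for all $m\ge m_0$. A state in $V=V(\omega^{m_0+1})$ can be steered along $\omega$, with zero output, into $V(\omega^{m_0})=V$. This can be repeated forever.

A nonzero element of $K(\alpha,\omega^{m_0})$ would therefore extend to an invisible input along $\alpha\omega\omega\cdots$. So this space is zero, and $\nu(\omega^{m_0})=\nu(\alpha\omega^{m_0})=\nu$. By (5), $\Sigma_\omega^{[\nu-1]}$ is nilpotent.

These matrices form a semigroup and have size $D=\binom n{\nu-1}$. By Levitzki's theorem, $\Sigma_\omega^{[\nu-1]}=0$ for every word of length $D$. Now (5) and Lemma 1 give $L^\star\le D$. ∎

### E. Proof of Theorem 3

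We first establish two lemmas, which also serve for Theorem 5. The first converts graphs into systems.

A *diagram* consists of forward wires, backward nodes and arcs:

- A *forward wire* $a$ of length $\ell\ge0$ has nodes $a^0,\ldots,a^\ell$. Node $a^0$ carries an input coordinate, the other nodes carry state coordinates, and the wire has one output.
- A *backward node* carries a state coordinate.
- Each constituent $i$ has a set $\mathcal E^i$ of directed arcs between nodes. An arc is *permanent* if it belongs to every $\mathcal E^i$.

Write $\xi_k(u)$ for the value at node $u$, and put
$$
e_k(u)=\frac1{4(n+p)}\sum_i\lambda_{i,k}\sum_{(u,u')\in\mathcal E^i}\xi_k(u').
$$
The diagram defines a square system of the form (1), whose noise-free equations are
$$
\begin{aligned}
\xi_{k+1}(a^{h+1})&=2\big(\xi_k(a^h)-e_k(a^h)\big)&&(0\le h<\ell),\\
y_k(a)&=2\big(\xi_k(a^\ell)-e_k(a^\ell)\big),\\
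\xi_{k+1}(b)&=e_k(b)&&(b\text{ a backward node}).
\end{aligned}\tag{6}
$$

Given a schedule, a *walk* is a sequence of moves between node–time pairs. The move $(a^h,k)\to(a^{h+1},k+1)$ is always allowed. An arc $(u,u')$ of a constituent active at time $k$ allows the move

- $(u,k)\to(u',k)$, if $u$ lies on a forward wire;
- $(u,k+1)\to(u',k)$, if $u$ is a backward node.

The *reach* $\rho$ is the supremum, over schedules and walks, of the final time minus the initial time.

**Lemma 3.** If $1\le\rho<\infty$, then system (6) admits a bounded observer and has $L^\star=\rho$.

*Proof.* Solve the first two equations of (6) for $\xi_k(a^h)$ and $\xi_k(a^\ell)$. The system becomes $\xi=\mathcal N\xi+f$. Here $f$ equals $y/2$ at the last nodes of forward wires, equals the initial state at backward nodes at time zero, and vanishes elsewhere. The matrix $\mathcal N$ is nonnegative and has row sums at most $3/4$. Its positive entries are exactly the allowed moves.

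The pairs reachable from time $k$ form a finite set that is closed under moves and has times at most $k+\rho$. On this set, $I-\mathcal N$ has an inverse of norm at most $4$ in the maximum norm. Noise and initial uncertainty perturb $f$ by a bounded amount. The outputs through time $k+\rho$ therefore determine $x_k$ and $d_k$, and hence $x_{k+1}$, with uniformly bounded error. This is a bounded observer, so $L^\star\le\rho$.

Next take a walk from time $t$ to time $t+\rho$, shifting the schedule so that $t\ge1$. Its first visit to time $t+\rho$ is on a forward wire. By maximality, it is at the last node of that wire. Let $f$ be the indicator of this pair, and set $\xi=\sum_j\mathcal N^jf$.

This trajectory is positive exactly at the pairs from which the chosen pair is reachable. It thus vanishes before time $t$, but not at time $t$. Hence $x_t=0$ and $d_t\ne0$, while the output vanishes before time $t+\rho$. Therefore $L^\star\ge\rho$. ∎

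The second lemma is a version of the construction in [13]. Take $\kappa\ge1$ forward vertices and $\kappa'\ge0$ backward vertices, numbering each kind separately. A *route* is a sequence
$$
(a_0,b_1,a_1,\ldots,b_j,a_j),\qquad j\ge0,
$$
with forward vertices $a_0<\cdots<a_j$ and backward vertices $b_1<\cdots<b_j$. The number of routes is
$$
B=\sum_j\binom\kappa{j+1}\binom{\kappa'}j=\binom{\kappa+\kappa'}{\kappa-1}.
$$
The *writing arcs* of a route are $\mathrm{start}\to a_0$ and $b_i\to a_i$. Its *reading arcs* are $a_{i-1}\to b_i$ and $a_j\to\mathrm{end}$.

**Lemma 4.** The routes can be numbered $0,\ldots,B-1$ with the following property. The writing arcs of route $r'$ and the reading arcs of route $r$ together contain a path from start to end if $r'=r$, and only if $r'\le r$.

*Proof.* For $r'=r$, the route itself gives the path. Assign to each route the code
$$
(a_j,-b_j,a_{j-1},\ldots,-b_1,a_0,+\infty),
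$$
and number the routes in decreasing lexicographic order of their codes.

Consider a simple path from start to end. Each inner vertex meets one writing arc and one reading arc of the path, so it lies on both routes. Follow the path backward for as long as both codes agree with it. There are three cases for the next vertex.

- It is a forward vertex $a$. We reach it through a reading arc, so $a$ is the next entry in the code of $r$. It is also a forward vertex of $r'$ that has not yet been listed. The next entry for $r'$ is thus at least $a$.
- It is a backward vertex $b$. We reach it through a writing arc, so $-b$ is the next entry for $r'$. It is also an unlisted backward vertex of $r$. The next entry for $r$ is thus at most $-b$.
- It is start. The next entry for $r'$ is then $+\infty$.

At the first disagreement, if there is one, $r'$ has the larger code. Hence $r'\le r$. ∎

From now on, an arc leaving a wire leaves its last node, and an arc entering a wire enters its first node, unless nodes are specified.

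We now prove Theorem 3. For $n=1$, use a unit delay. For $n\ge2$, put $\kappa=\lfloor n/2\rfloor+1$ and $\kappa'=n-\kappa$, so that $B=\binom n{\lfloor n/2\rfloor}$.

Represent the forward vertices by forward wires of length one, and the backward vertices by backward nodes. Add forward wires $g_0,\ldots,g_{s-1}$ of length zero. There are exactly $n$ states. Identify end with $g_0$ and start with $g_{s-1}$. Use two kinds of constituents:

- *Gate constituent* $j$, for $1\le j<s$, has the single arc $g_{j-1}\to g_j$.
- *Counter constituent* $i$, for $1\le i<B$, has the reading arcs of route $i-1$ and the writing arcs of route $i$.

Let *cell $t$* consist of the input nodes of the length-one wires at time $t$ and all state nodes at time $t+1$. A walk can leave cell $t-1$ only through $(g_0,t)$. It can enter cell $t$ only after traversing $g_0,\ldots,g_{s-1}$ at time $t$. Such a passage requires all $s-1$ gate constituents to be active, and hence exactly one counter constituent $i_t$.

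A walk that advances $\ell$ time steps makes such passages at $\ell-1$ consecutive times. Between the passages at $t$ and $t+1$, it goes from start to end in cell $t$. Lemma 4 gives $i_t\le i_{t+1}-1$. The indices are thus strictly increasing, so $\ell-1\le B-1$.

Conversely, activate all gate constituents and counter constituent $t$ at each time $t=1,\ldots,B-1$. Start at time zero on the wire that ends route $0$. By Lemma 4, the walk can make all $B-1$ passages, and one further move takes it to time $B$. Hence $\rho=B$, and Lemma 3 completes the proof. ∎

### F. Proof of Theorem 4

We may assume $\nu\ge1$. Put $D=\binom n{\nu-1}$. Appendix D shows that $\Sigma_\omega^{[\nu-1]}=0$ on $\Lambda_s^D$. We first extend this identity to $\Delta^D$. In case (a) there is nothing to prove.

By Lemma 2, $\Sigma_\omega^{[\nu-1]}$ is a product with one factor for each weight vector. The entries of a factor are polynomials in that vector of degree at most $\nu-1+p$. With fixed channels, the degree is at most $\nu-1$. In cases (b) and (c), the degree is therefore at most $s$.

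A polynomial of degree at most $s<N$ that vanishes on $\Lambda_s$ vanishes on $\Delta$. To see this, homogenize it using $\sum_i\lambda_i=1$. Its restriction to each $s$-dimensional coordinate subspace is then zero, and every monomial appears in one such restriction. Applying this to one weight vector at a time proves the extension.

Let $\mu_m=\min\{\nu(\omega):\omega\in\Delta^m\}$, so that $\mu_0=0$ and $\mu_m\le\nu$. The entries of $T_\omega$ are polynomials, so the minimum is attained on an open dense subset of $\Delta^m$.

Likewise, $\Sigma_\omega^{[\nu]}$ is nonzero on $\Lambda_s^D$, and hence on an open dense subset of $\Delta^D$. On that subset, Lemma 2 and the extended identity give $\nu(\omega)=\nu$. Thus $\mu_D=\nu$.

For any $m\ge0$, choose $(\lambda_0,\ldots,\lambda_{m+1})\in\Delta^{m+2}$ so that every consecutive subword has the minimum nullity for its length. This is a finite intersection of open dense conditions. By Lemma 1,
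$$
\begin{aligned}
\mu_{m+2}-\mu_{m+1}
&=\dim K(\lambda_0,\lambda_1\cdots\lambda_{m+1})\\
&\le\dim K(\lambda_0,\lambda_1\cdots\lambda_m)
=\mu_{m+1}-\mu_m.
\end{aligned}
$$
The increments are nonincreasing nonnegative integers with sum $\nu$, so $\mu_\nu=\nu$. Every word of length $\nu$ over $\Lambda_s$ therefore has nullity $\nu$. Lemma 1 gives $L^\star\le\nu$, and Theorem 2 gives $\nu\le n$. ∎

### G. Proof of Theorem 5

Fixing the channels will cost two states per forward wire, so we use few wires and make them long. The diagram implements a counter with $q$ digits. It also has a gate that requires $s-1$ active constituents and uses only $s+O(\sqrt s)$ states.

A *backward wire* of length $q$ is a chain of $q$ backward nodes joined by permanent arcs. A walk entering it at time $t$ leaves at time $t-q$, through an arc active at that time.

*Wires.* Fix $\kappa,q\ge2$, and put $B=\binom{2\kappa}{\kappa-1}$ and $m=\lceil\sqrt s\rceil$. The diagram has four parts:

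1. A forward *control wire* of length one for each label $(\phi,c)\in\{0,\ldots,q-1\}\times\{0,1\}$.
2. A backward *return wire* of length $q$.
3. $\kappa$ forward and $\kappa$ backward *digit wires* of length $q$. They represent the vertices in Lemma 4.
4. A *gate*, consisting of forward wires $g_1,\ldots,g_m$ and $z$, all of length $m-1$, and backward nodes $b_1,\ldots,b_{m-1}$.

The gate contains the chain of arcs
$$
g_1^{m-1}\to\cdots\to g_m^{m-1}\to b_{m-1}\to g_1^{m-2}\to\cdots\to b_1\to g_1^0\to\cdots\to g_m^0\to z^0. \tag{7}
$$
Assign $s-1$ of these arcs to distinct gate constituents, and make the others permanent.

Suppose a walk enters $g_1^{m-1}$ at time $t$. While in the gate, it can visit $g_j^h$ only at time $t-(m-1-h)$. A move along a wire $g_j$ returns it to an earlier point of (7). To reach $z$, it must therefore use every arc of (7). Each arc is used at time $t-\ell$, where $\ell\in\{0,\ldots,m-1\}$ depends only on the arc. The walk then reaches the last node of $z$ at time $t$.

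*Counter constituents.* These are indexed by a position $\phi$, a carry $c$ and a digit $r\in\{0,\ldots,B-1\}$. Define the new digit $r'$ and carry $c'$ by
$$
r+c=r'+Bc',\qquad 0\le r'<B.
$$
Include only triples with $c=1$ when $\phi=0$, and with $c'=0$ when $\phi=q-1$. The *successor label* is $(\phi+1,c')$ for $\phi<q-1$, and $(0,1)$ otherwise. Besides the permanent arcs, constituent $(\phi,c,r)$ has:

- an arc from $z$ to the control wire of its successor label;
- an arc from control wire $(\phi,c)$ to the return wire;
- the writing arcs of route $r'$, with the return wire as start;
- the reading arcs of route $r$, with $g_1^{m-1}$ as end.

*The reach is finite.* Every walk proceeds through consecutive rounds. In round $t$, it takes a control wire from time $t-1$ to $t$, and then the return wire to time $t-q$. It moves between times $t-q$ and $t$ on digit wires, enters the gate at time $t$, and leaves the gate at time $t$. Throughout the round, its time lies in $[t-q-m,t]$. It thus suffices to bound the number of rounds.

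Suppose rounds $t_0,\ldots,t_1$ are completed. Then all gate constituents are active at every time in $[t_0,t_1-m+1]$. At each such time, exactly one counter constituent $(\phi_t,c_t,r_t)$ is active. Within this interval, the control wires force the labels to follow the successor rule, and Lemma 4 forces $r'_{t-q}\le r_t$.

Divide the interval into blocks of $q$ times that begin with $\phi=0$, discarding incomplete blocks at the ends. For each block, put $X=\sum_t r_tB^{\phi_t}$. The carries telescope, giving
$$
\sum_t r'_tB^{\phi_t}=X+1.
$$
The next block therefore has value at least $X+1$. Since $0\le X<B^q$, there are at most $B^q$ blocks, and $\rho<\infty$.

*The reach is large.* Keep all gate constituents active. Starting at time $m$, choose counter constituents that count through $X=0,\ldots,B^q-2$. After the first block, every round can be completed, because $r'_{t-q}=r_t$. Hence
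$$
\rho\ge q(B^q-2)\ge B^q.
$$

*Fixed channels and dimension.* Extend every forward wire by one node at each end, with no arcs touching the new nodes. By (6), $G$ and $C$ are now constant and $H=0$. The reach does not decrease, and it increases by at most two. The number of states is
$$
2\kappa q+7q+2\kappa+m^2+3m.
$$

Take $\kappa=\lceil\sqrt{n\log_2n}\rceil$, and let $q$ be the largest integer for which this number is at most $n$. Note that $m^2+3m=s+O(\sqrt n)$. If $q<2$, then $n-s=O(\sqrt{n\log n})$, and a chain of $n$ unit delays proves the theorem for large enough $c_0$.

Otherwise, add isolated backward nodes to obtain exactly $n$ states. By Lemma 3, the system admits a bounded observer and has $L^\star\ge B^q$. Since $B\ge4^\kappa/(4\kappa+2)$ and $q\le n/(2\kappa)$,
$$
\log_2L^\star\ge2\kappa q-q\log_2(4\kappa+2)\ge n-s-O\big(\sqrt{n\log n}\big).
$$
∎
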